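# On the Price of Yes-No Questions in On-line Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auer and Long proved that a learner with $k$ labels, whose yes-no questions and mistakes total at most $a$, can be replaced by one that asks nothing and makes at most $1.39k(a+2)$ mistakes. We gain a factor of order $\log k$. A randomized learner that is told whether its predictions are correct needs only $(2+o(1))ka/\log_2 k$ expected mistakes. For classes of functions it needs only $(1+o(1))ka/\log_2 k$, and this constant is optimal. Both randomization and knowledge of correctness are necessary for the gain. For deterministic learners we sharpen the Auer–Long bound and prove that the new bound is optimal to within seven questions, for every number of labels and every mistake bound.

**Keywords:** Mistake bounds, Learning with queries, Bandit feedback, Randomized algorithms, Liar games.

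## 1. Introduction

This paper asks how many mistakes it costs to take yes-no questions away from an on-line learner. Running time is not considered. We first recall the models and the theorem of Auer and Long [2] that we improve.

### 1.1. The MB and MBQ models

Fix a set $X$, a set $Y$ of $k\ge2$ labels, and a set $\mathcal L\subseteq(X\times Y)^*$. A sequence $\sigma=\langle(x_t,y_t)\rangle_t\in\mathcal L$ is hidden. In trial $t$ the learner sees $x_t$, predicts $\hat y_t$, and receives feedback.

- In the **MB model**, an adversary who has seen $\hat y_t$ gives a *response* $\overline y_t\ne y_t$. A mistake is counted only if $\overline y_t=\hat y_t$.
- In the **MBQ model**, the learner may also ask arbitrary yes-no questions about $\sigma$ between trials. Its cost is the number of questions plus the number of mistakes.
- In the **MB$\rho$ model** (weak reinforcement, or bandit feedback), the learner is told whether $\hat y_t=y_t$, and every wrong prediction is a mistake.

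The optimal worst-case costs of deterministic learners are $\mathrm{opt}_{\rm MB}(\mathcal L)$, $\mathrm{opt}_{\rm MBQ}(\mathcal L)$ and $\mathrm{opt}_{{\rm MB}\rho}(\mathcal L)$. For a class $F$ of functions from $X$ to $Y$, let $\mathcal L_F$ be the set of sequences consistent with some member of $F$. One has $\mathrm{opt}_{{\rm MB}\rho}\le\mathrm{opt}_{\rm MB}$, with equality for every $\mathcal L_F$ [2].

Throughout, $\beta=2k/(2k-1)$. With $a=\mathrm{opt}_{\rm MBQ}(\mathcal L)$, the main theorem of [2] (their Theorem 4) states that

$$
\mathrm{opt}_{\rm MB}(\mathcal L)\le
\begin{cases}
2k-1+\dfrac{a-\log_2k}{\log_2\beta}&\text{if }k\le2^a,\\[4pt]
2^{a+1}&\text{otherwise.}
\end{cases}\tag{1}
$$

The right side is at most $1.39k(a+2)$. For large $k$, the coefficient of $a$ in their lower bound is about twelve times smaller.

### 1.2. Deterministic learners

Let $J_0=1$ and $J_{n+1}=\lceil\beta J_n\rceil$. We prove that, for all $k\ge2$ and $n\ge1$,

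$$
\lceil\log_2J_n\rceil\ \le\ \min\{\mathrm{opt}_{\rm MBQ}(\mathcal L):\mathrm{opt}_{\rm MB}(\mathcal L)=n\}\ \le\ \lceil\log_2J_n\rceil+7.
$$

The left inequality is a simple refinement of (1). The right inequality is the substantial one. It shows that no further improvement for deterministic learners can save more than $O(k)$ mistakes.

### 1.3. Randomized learners

A larger gain therefore requires randomization. Write $\mathrm{ropt}$ for the optimal expected number of mistakes, with $\sigma$ fixed in advance. Our main result is

$$
\mathrm{ropt}_{{\rm MB}\rho}(\mathcal L)\le(2+o(1))\frac{k}{\log_2k}\,\mathrm{opt}_{\rm MBQ}(\mathcal L).
$$

For function classes the constant $2$ becomes $1$, which is optimal. The coefficient is then smaller than the one in (1) by a factor $(2+o(1))\ln k$. Every $o(1)$ in this paper depends only on $k$ and tends to zero as $k\to\infty$.

*Table 1.* The supremum of the ratio between the optimal mistake bound without questions and $\mathrm{opt}_{\rm MBQ}$.

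| learner without questions | function classes | arbitrary $\mathcal L$ |
|---|---|---|
| deterministic, MB or MB$\rho$ | exactly $1/\log_2\beta$ | exactly $1/\log_2\beta$ |
| randomized, MB | $\Theta(k)$ | $\Theta(k)$ |
| randomized, MB$\rho$ | $(1+o(1))k/\log_2k$ | $\Theta(k/\log k)$ |

### 1.4. Related results and the organization of the paper

For $k=2$, an example of Maass and Turán [12] shows that the leading coefficient in (1) is optimal. Long [11], Geneson [7], and Geneson and Tang [8] sharpened the bounds for several applications of (1).

The closest work on randomized learners is by Filmus, Hanneke, Mehalel and Moran [6]. They proved that bandit feedback costs at most a factor $O(k)$ over being told $y_t$. They also proved a bound $\Theta(k(\log_kN+r))$ against adaptive adversaries, for $N\ge k$ experts of which the best contradicts the feedback at most $r$ times. That bound pays $O(k/\log k)$ for each bit naming an expert, but order $k$ for each of the expert's mistakes. The new point here is that the *mistakes* of an MBQ learner can also be simulated at the lower price.

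Our algorithms use the weighted copies of [2], which build on weighted majority [10]. Copies that guess where a learner errs appear in [2, 3]. Uniform exploration is standard [1], and the logarithmic gain from a correct guess is also used in [6]. We form lists of labels by repeatedly rejecting predictions on one instance; related arguments appear in [13], and lists guide exploration in [9]. Our deterministic lower bound adds a splitting move to the pathological liar game [5], and divides tokens evenly as in [4].

Section 2 introduces the simulation technique in the deterministic case. Section 3 proves the main result, Section 4 gives applications, and Section 5 concludes. The lower bounds are proved in Appendix A.

## 2. Bounds for deterministic learners

**THEOREM 1.** *If $\mathrm{opt}_{\rm MB}(\mathcal L)\ge n$ and $\mathrm{opt}_{\rm MBQ}(\mathcal L)=a$, then $J_n\le2^a$. In particular, $\mathrm{opt}_{\rm MB}(\mathcal L)\le a/\log_2\beta$, and*

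$$
\mathrm{opt}_{\rm MB}(\mathcal L)\le
\begin{cases}
2k-1+\dfrac{a-1-\log_2k}{\log_2\beta}&\text{if }2k\le2^a,\\[4pt]
2^a-1&\text{otherwise.}
\end{cases}
$$

**THEOREM 2.** *For all $k\ge2$ and $n\ge1$ there is a set $\mathcal L$ with $k$ labels such that $\mathrm{opt}_{\rm MB}(\mathcal L)=\mathrm{opt}_{{\rm MB}\rho}(\mathcal L)=n$ and*

$$\mathrm{opt}_{\rm MBQ}(\mathcal L)\le\lceil\log_2J_n\rceil+7.$$

*If $n\le2k-1$, the term $7$ can be omitted.*

A standard covering-code argument shows that the coefficient $1/\log_2\beta$ is also optimal for function classes.

**THEOREM 3.** *For all $k\ge2$ and $n\ge1$ there is a class $F$ with $k$ labels such that $\mathrm{opt}_{{\rm MB}\rho}(\mathcal L_F)\ge n$ and*

$$\mathrm{opt}_{\rm MBQ}(\mathcal L_F)\le n\log_2\beta+\log_2\big(n(n+1)\ln k\big)+2.$$

Theorems 2 and 3 are proved in Appendices A.1 and A.2.

**Proof of Theorem 1:** We use the algorithm of [2] with integer weights. It runs copies of an optimal MBQ learner, starting from a single copy. A copy of cost $c\le a$ has weight $2^{a-c}$, and copies of larger cost are discarded. A copy that asks a question is replaced by two copies, one for each answer. The algorithm predicts a label of greatest total weight and gives the response to every copy.

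The total weight $W$ starts at $2^a$ and never increases. It stays at least $1$, because the copy that received only true answers survives. On a mistake, copies of total weight at least $W/k$ lose at least half their weight, so the new total satisfies $W'\le W/\beta$. Since $W$ is an integer, $W\ge\lceil\beta W'\rceil$.

Working backwards through a run with at least $n$ mistakes gives $2^a\ge J_n$. The explicit bounds follow from $J_{j+1}\ge\beta J_j$ and from $J_j=j+1$ for $j\le2k-1$. □

## 3. Bounds for randomized learners

### 3.1. Definitions

Let $\mathrm{ropt}_{{\rm MB}\rho}(\mathcal L)$ be the infimum, over randomized MB$\rho$ learners, of the supremum over $\sigma\in\mathcal L$ of the expected number of mistakes. Define $\mathrm{ropt}_{\rm MB}(\mathcal L)$ likewise, taking the supremum also over rules for choosing legal responses. Such a rule may use all predictions so far, including the current one.

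Let $\sigma^{(\ell)}$ be the sequence obtained by replacing each pair of $\sigma$ with a *block* of $\ell$ repetitions of that pair. Call $\mathcal L$ *$\ell$-repeatable* if $\sigma^{(\ell)}\in\mathcal L$ for all $\sigma\in\mathcal L$. Every $\mathcal L$ is $1$-repeatable, and every $\mathcal L_F$ is $\ell$-repeatable for all $\ell$.

### 3.2. Upper bounds

**THEOREM 4.** *For every set $\mathcal L$ and every function class $F$ with $k$ labels,*

$$
\begin{aligned}
\mathrm{ropt}_{{\rm MB}\rho}(\mathcal L)&\le(2+o(1))\frac{k}{\log_2k}\,\mathrm{opt}_{\rm MBQ}(\mathcal L),\\
\mathrm{ropt}_{{\rm MB}\rho}(\mathcal L_F)&\le(1+o(1))\frac{k}{\log_2k}\,\mathrm{opt}_{\rm MBQ}(\mathcal L_F).
\end{aligned}
$$

Both bounds follow from one non-asymptotic statement.

**THEOREM 5.** *Let $k\ge3$ and $\ell\ge1$ be integers, and let $\lambda\ge2$ and $0<\epsilon<1$. Put $\theta=2^\ell(\ln k)^3/k$ and $\mu=\lambda^\ell/2^{\ell-1}$. Let $g$ be the least of*

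$$
\begin{aligned}
g_0&=\ln\tfrac87, &
g_1&=\tfrac{(\ln k)^2}{k}\ln\tfrac85+\ln(1-\epsilon),\\
g_2&=\big(1-\tfrac1{\ln k}\big)\tfrac1k\ln\tfrac1{2\theta}+\ln(1-\epsilon),\qquad &
g_3&=\big(1-\tfrac1k\big)\ln(1-\epsilon+\epsilon\mu).
\end{aligned}
$$

*If $\theta\le1/2$, $g>0$, and $\mathcal L$ is $\ell$-repeatable, then*

$$\mathrm{ropt}_{{\rm MB}\rho}(\mathcal L)\le\frac{\ln\lambda}{g}\,\mathrm{opt}_{\rm MBQ}(\mathcal L).$$

**Proof of Theorem 4:** Put $h=(\ln k)/k$. For both parameter choices below, $\ln(1/(2\theta))=(1-o(1))\ln k$, and $g_0/h$ and $g_1/h$ tend to infinity.

For arbitrary $\mathcal L$, take $\ell=1$, $\lambda=2$ and $\epsilon=h/2$. Then $\mu=2$, and both $g_2$ and $g_3$ equal $(1/2-o(1))h$.

For $\mathcal L_F$, take $\ell=\lceil\sqrt{\ln k}\,\rceil$, $\lambda=2(\ln k)^{1/\ell}$ and $\epsilon=1/k$. Then $\ln\lambda=(1+o(1))\ln2$ and $\mu=2\ln k$. Hence $g_2=(1-o(1))h$ and $g_3=(2-o(1))h$.

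Theorem 5 now gives both bounds for all large $k$. Theorem 1 covers the finitely many remaining values. □

The proof of Theorem 1 follows a single correct copy. But an MBQ learner must meet its bound whether or not its errors are pointed out, so one sequence has many legal runs. To prove Theorem 5 we follow all of these runs at once.

In a trial where we do not discover $y_t$, we use a small part of each copy's weight to guess that the copy was wrong. If the guess is true, the copy's cost rises, and this counts as progress. If the copy was right, it has a chance of about $1/k$ of being confirmed by a random prediction, and confirmation can multiply its weight by $k^{1-o(1)}$. Either way, the expected progress is of order $(\ln k)/k$.

**Proof of Theorem 5:** Let $A$ be an MBQ learner for $\mathcal L$ with cost $a=\mathrm{opt}_{\rm MBQ}(\mathcal L)<\infty$, extended arbitrarily to impossible histories. Fix $\sigma\in\mathcal L$. We simulate $A$ on $\sigma^{(\ell)}$, one block for each real trial.

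*Copies and the potential.* A *copy* is a history of $A$ together with a positive weight. Its *cost* is the number of its questions plus the number of responses that equal its predictions. A copy is *valid* if all its answers are true of $\sigma^{(\ell)}$ and all its responses differ from the corresponding true labels.

Since $\sigma^{(\ell)}\in\mathcal L$, every valid copy has cost at most $a$. Copies of larger cost are discarded, so all the procedures below terminate. A valid copy of weight $w$ and cost $c$ has *potential* $w\lambda^c$. Let $\Phi$ be the sum of the potentials of the valid copies. Validity and $\Phi$ are used only in the analysis.

To *resolve* a question, replace the copy by two copies of half its weight, one for each answer. If the copy was valid, so is one of the two. Since $\lambda\ge2$, its potential does not decrease.

*Votes and lists.* At the start of real trial $t$, resolve questions until every copy is ready to predict. The prediction of a copy on $x_t$ is its *vote*.

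The *look-ahead tree* of a copy continues its history within block $t$. Each question receives both answers, and each prediction receives itself as the response. A branch ends after $\ell$ events, where an event is a question or a prediction. Thus no branch leaves the block.

The first event is the vote, so the tree has at most $2^{\ell-1}$ leaves. Each leaf has cost exactly $\ell$ more than the copy. The *list* of the copy is the set of labels predicted in its tree. It contains the vote and has at most $2^\ell$ members.

Call a label *heavy* if the copies that list it have total weight at least $\theta$, and *light* otherwise. The total weight of all copies will never exceed $1$. Hence there are at most $2^\ell/\theta=k/(\ln k)^3$ heavy labels.

*Three ways to finish a block.* After the real feedback we know some label $s\ne y_t$. If we were wrong, $s$ is our prediction. If we were right, $s$ is any other label.

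- To **pass** a copy, finish its block with the response $s$ in every remaining trial, resolving all questions. The potential of a valid copy does not decrease.
- To **blame** a copy, give it its vote as the first response and then pass it. If the copy is valid and its vote is not $y_t$, its potential is multiplied by at least $\lambda\ge2$.
- To **probe** a copy of weight $w$, replace it by the leaves of its tree, each of weight $w/2^{\ell-1}$, and pass them. If the copy is valid and does not list $y_t$, the leaf reached by true answers is valid. The potential is then multiplied by at least $\mu\ge2$.

Here the new potential of a copy means the total potential of its valid descendants. None of these operations increases the total weight. The algorithm is shown in Figure 1.

> **Initialization.** There is one copy, with empty history and weight $1$.
>
> **Case I: the copies voting for some label $u$ have total weight at least $1/4$.** Predict $u$.
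>
> - If right, pass every copy.
> - If wrong, blame the copies that voted $u$ and halve their weights. Pass the others. Then multiply all weights by $8/7$.
>
> **Case II: there is no such label.** If no label is heavy, predict uniformly from $Y$. Otherwise, predict a uniformly random heavy label with probability $1/\ln k$, and predict uniformly from $Y$ with the remaining probability.
>
> - (a) If wrong, replace each copy of weight $w$ by a copy of weight $(1-\epsilon)w$, which is passed, and a copy of weight $\epsilon w$, which is probed.
> - (b) If right and $y_t$ is heavy, blame the copies that did not vote $y_t$ and halve their weights. Pass the others. Then multiply all weights by $8/5$.
> - (c) If right and $y_t$ is light, pass the copies that list $y_t$ and multiply their weights by $1/(2\theta)$. Blame the others and halve their weights.
>
> *Figure 1.* The randomized simulation.

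*The total weight stays at most $1$.* After a wrong prediction in Case I it is at most $\frac87(1-\frac18)=1$. In II(b) the copies voting $y_t$ have weight below $1/4$, so the new total is at most $\frac85(\frac12+\frac18)=1$. In II(c) it is at most $\frac{\theta}{2\theta}+\frac12=1$. The other updates do not increase it. Consequently

$$\Phi=1\text{ initially},\qquad\Phi\le\lambda^a\text{ always}.\tag{2}$$

*Each valid copy makes progress.* Condition on the history before the real prediction in trial $t$, and let $\pi=\Pr(\hat y_t=y_t)$. For a valid copy $i$, let $R_i>0$ be the factor by which the update multiplies its potential. We claim that

$$\mathbb E\ln R_i\ge g\,(1-\pi).\tag{3}$$

The algorithm blames only copies whose votes are wrong. Blaming and halving together therefore never lower a potential.

In Case I, we have $R_i\ge1$ if the prediction is right, and $R_i\ge8/7$ if it is wrong. This gives (3).

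In Case II, we have $R_i\ge1-\epsilon$ after a wrong prediction. There are three possibilities.

1. *The label $y_t$ is heavy.* Then $\pi\ge(\ln k)^2/k$, and $R_i\ge8/5$ after a right prediction. Hence $\mathbb E\ln R_i\ge g_1$.
2. *The label $y_t$ is light and copy $i$ lists it.* Then $\pi\ge(1-1/\ln k)/k$, and $R_i\ge1/(2\theta)\ge1$ after a right prediction. Hence $\mathbb E\ln R_i\ge g_2$.
3. *The label $y_t$ is light and copy $i$ does not list it.* Then $\pi\le1/k$. We have $R_i\ge1$ after a right prediction, and $R_i\ge1-\epsilon+\epsilon\mu>1$ after a wrong one. Hence $\mathbb E\ln R_i\ge g_3$.

This proves (3).

*Summing up.* Let $\Phi_i$ be the potential of valid copy $i$ before the update, and let $\Phi'$ be the total potential afterwards. By concavity of the logarithm,

$$
\mathbb E\ln\frac{\Phi'}{\Phi}
=\mathbb E\ln\sum_i\frac{\Phi_i}{\Phi}R_i
\ge\sum_i\frac{\Phi_i}{\Phi}\,\mathbb E\ln R_i
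\ge g(1-\pi).
$$

Resolving questions between blocks does not lower $\Phi$. Sum over the trials and take expectations. By (2), the number $M$ of mistakes satisfies $g\,\mathbb EM\le a\ln\lambda$. □

### 3.3. A lower bound

Let $H(p)=-p\ln p-(1-p)\ln(1-p)$. The first bound below refines the $\Omega(k\log_kN)$ bound for $N$ experts in [6]. The proof is in Appendix A.3.

**THEOREM 6.** *For integers $k\ge4$ and $a\ge1$, put $p=\frac1{k-1}+\frac1{k^2}$ and $D=a\ln2-1-4\ln k$. There is a class $F$ with $k$ labels such that $\mathrm{opt}_{\rm MBQ}(\mathcal L_F)\le a$ and*

$$
\mathrm{ropt}_{{\rm MB}\rho}(\mathcal L_F)\ge\frac{(1-p)D}{H(p)},
\qquad
\mathrm{ropt}_{\rm MB}(\mathcal L_F)\ge\frac{(1-p)D}{2p\ln2}.
$$

The coefficient of $a$ in the first bound is $(1-o(1))k/\log_2k$, which matches Theorem 4 for function classes. In the second it is $(1/2-o(1))k$. Together with Theorem 3, this shows that neither randomization nor weak reinforcement alone gives the logarithmic gain.

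It also matters that $\sigma$ is fixed in advance. The adaptive adversary of [6] only has to keep its feedback consistent with some sequence. It forces $\Omega(kr)$ mistakes with $k$ experts of which one errs at most $r$ times, although the MBQ cost of that problem is at most $r+\lceil\log_2k\rceil$.

## 4. Applications of the general results

### 4.1. Questions about the target function

When the questions concern a target function, the learner being simulated may receive weak reinforcement too.

**THEOREM 7.** *Suppose that a deterministic learner for $F$ receives weak reinforcement, asks yes-no questions about the target between trials, and has at most $a$ questions and mistakes in total. Then*

$$\mathrm{ropt}_{{\rm MB}\rho}(\mathcal L_F)\le(1+o(1))\frac{ka}{\log_2k}.$$

**Proof:** For each $\sigma\in\mathcal L_F$ fix a consistent $f_\sigma\in F$. Run the given learner in the MBQ model, reading its questions as questions about $f_\sigma$. If $\overline y_t=\hat y_t$, tell it that it was wrong. Otherwise, as in [2, Section 3.5], restore its state from just before it saw $x_t$.

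The learner experiences a legal run with target $f_\sigma$, and this run contains every question and every counted mistake. Thus $\mathrm{opt}_{\rm MBQ}(\mathcal L_F)\le a$, and Theorem 4 applies. □

### 4.2. Closure under unions

**THEOREM 8.** *If $F=F_1\cup\dots\cup F_N$ and $\mathrm{opt}_{{\rm MB}\rho}(\mathcal L_{F_i})\le m$ for each $i$, then*

$$\mathrm{ropt}_{{\rm MB}\rho}(\mathcal L_F)\le(1+o(1))\frac{k}{\log_2k}\big(m+\lceil\log_2N\rceil\big).$$

**Proof:** Use $\lceil\log_2N\rceil$ questions to find a class $F_i$ containing the target, and run its optimal learner. Now apply Theorem 7. □

## 5. Conclusions and future directions

We have determined the worst-case value of yes-no questions to within seven questions for deterministic learners. For randomized learners with weak reinforcement, their price drops by a factor of order $\log k$.

Two gaps remain. For arbitrary sets of sequences, the optimal constant in Theorem 4 lies between $1$ and $2$, and we have not determined it. For function classes, we do not know whether the logarithmic term in Theorem 3 can be made independent of $n$.

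## Appendix A

### A.1. Proof of Theorem 2

Let $Y=\{1,\dots,k\}$. Consider a game played with tokens, each of which has a *level*. It starts with one token of level $0$, and tokens whose level exceeds $a$ are removed. A round has three steps.

1. The player may repeatedly *split* a token of level $i$ into two tokens of level $i+1$.
2. The player divides the tokens into $k$ groups, indexed by $Y$.
3. An opponent chooses a group, and the level of each token in it rises by one.

The player *survives* $n$ rounds if some strategy leaves a token after $n$ rounds against every opponent.

**Lemma 1.** *If the player survives $n$ rounds, there is a set $\mathcal L$ with $\mathrm{opt}_{\rm MB}(\mathcal L)=\mathrm{opt}_{{\rm MB}\rho}(\mathcal L)=n$ and $\mathrm{opt}_{\rm MBQ}(\mathcal L)\le a$.*

**Proof:** Fix a surviving strategy. For each sequence $u\in Y^n$ of opponent's choices, select a token that remains at the end. Let $c_t$ be the group containing its ancestor in round $t$. Put $y_t=c_t$ if $c_t\ne u_t$, and otherwise let $y_t$ be any label other than $u_t$. With $X=Y\cup\{*\}$, let $\mathcal L$ consist of the sequences

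$$\sigma_u=\big((*,y_1),(u_1,1),\dots,(*,y_n),(u_n,1)\big).$$

Against a deterministic learner without questions, an adversary rejects the prediction in trial $2t-1$ and takes that prediction as $u_t$. This is consistent with the resulting $\sigma_u$, because $y_t\ne u_t$. So $n$ mistakes can be forced. Always predicting $1$ makes at most $n$.

Before trial $2t-1$, an MBQ learner has read $u_1,\dots,u_{t-1}$ from the instances, so it knows the player's moves in round $t$. It follows the ancestors of the selected token, asking one question whenever the current ancestor is split. It predicts $c_t$ in trial $2t-1$ and $1$ in trial $2t$.

Each question and each wrong prediction corresponds to a separate rise in the ancestor's level. The total cost is therefore at most $a$. □

**Lemma 2.** *If $2^a\ge82k\beta^n$, the player survives $n$ rounds.*

**Proof:** If there are $N_j$ tokens of level $j$, put

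$$P_i=\sum_{j\le i}2^{i-j}N_j\quad(0\le i\le a),\qquad P_{-1}=0.$$

Thus $N_i=P_i-2P_{i-1}$. Splitting a token of level $i$ lowers $P_i$ by one and changes no other $P_j$. Define

$$
\phi(z)=\max\{0,\,z-9\sqrt z\},\qquad
z_{t,i}=\frac{2^i}{k\beta^t},\qquad
Q_{t,i}=\lfloor k\phi(z_{t,i})\rfloor,\qquad Q_{t,-1}=0.
$$

The player will maintain $P_i\ge Q_{t,i}$ for all $i$ after $t$ rounds. This holds at $t=0$, when $P_i=2^i$. It suffices for the lemma: $z_{n,a}\ge82$, the function $\phi$ is nondecreasing, and $\phi(82)>1/2$, so $Q_{n,a}\ge1$.

Assume the invariant after $t$ rounds, and write $Q_i=Q_{t,i}$. We first check that

$$\lfloor Q_i/k\rfloor\ge2\lceil Q_{i-1}/k\rceil.\tag{4}$$

This is clear if $Q_{i-1}=0$. Otherwise $z=z_{t,i-1}>81$, and $\phi(2z)-2\phi(z)=9(2-\sqrt2)\sqrt z>3$. Therefore

$$\lfloor Q_i/k\rfloor>\phi(2z)-1>2\phi(z)+2>2\lceil Q_{i-1}/k\rceil.$$

*Splitting.* For $i=0,\dots,a$ in order, split $P_i-Q_i$ tokens of level $i$. Enough tokens are available: at that point $P_{i-1}=Q_{i-1}$, so (4) gives $N_i=P_i-2Q_{i-1}\ge P_i-Q_i$. Afterwards $P_i=Q_i$ for all $i$.

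*Grouping.* For each $i\ge-1$, write $Q_i=\sum_{y\in Y}q_{i,y}$, where each $q_{i,y}$ is $\lfloor Q_i/k\rfloor$ or $\lceil Q_i/k\rceil$. Give group $y$ exactly $q_{i,y}-2q_{i-1,y}$ tokens of level $i$. These numbers are nonnegative by (4), and they sum to $N_i$. Group $y$ then contributes $q_{i,y}$ to $P_i$.

*The opponent's move.* If group $u$ is chosen, its contribution to $P_i$ becomes $q_{i-1,u}$. We need only consider $i$ with $Q_{t+1,i}>0$. For such $i$ we have $z=z_{t,i}>81\beta$, and in particular $i\ge1$. Since $q_{i,u}\le(Q_i+k-1)/k$, the new value of $P_i$ is

$$
\begin{aligned}
P_i'=Q_i-q_{i,u}+q_{i-1,u}
&\ge\Big(1-\frac1k\Big)(Q_i-1)+\lfloor\phi(z/2)\rfloor\\
&>(k-1)\phi(z)+\phi(z/2)-3.
\end{aligned}\tag{5}
$$

Because $k/\beta=k-1/2$, the linear terms cancel in the following difference:

$$
(k-1)\phi(z)+\phi(z/2)-k\phi(z/\beta)
\ge9\sqrt z\left(1-\frac1{\sqrt2}-\Big(k-\frac k{\sqrt\beta}\Big)\right).
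$$

Moreover,

$$k-\frac k{\sqrt\beta}=\frac1{2\big(1+\sqrt{1-1/(2k)}\big)}\le2-\sqrt3.$$

The difference is therefore at least $81(\sqrt3-1-1/\sqrt2)>2$. By (5), $P_i'>k\phi(z/\beta)-1\ge Q_{t+1,i}-1$. Since $P_i'$ is an integer, the invariant is preserved. □

To finish the proof of Theorem 2, suppose first that $n>2k-1$. Since $J_{2k-1}=2k$ and $\beta^{2k-1}<e$, we have $J_n>(2k/e)\beta^n$. Hence

$$82k\beta^n<41e\,J_n<2^7J_n,$$

and Lemmas 1 and 2 apply with $a=\lceil\log_2J_n\rceil+7$.

If $n\le2k-1$, then $J_n=n+1$. Take $a=\lceil\log_2(n+1)\rceil$. The player splits down to level $a-1$, never splits again, and keeps $r=\min\{k,2^{a-1}\}$ of the tokens in distinct groups. Each of these tokens must be raised twice to be removed. So the player survives $2r-1\ge n$ rounds, and Lemma 1 applies. □

### A.2. Proof of Theorem 3

Let $X=\{1,\dots,n\}$ and $Y=\mathbb Z_k$. If $B$ is binomial with parameters $n$ and $1/k$, then $\mathbb E\,2^{-B}=\beta^{-n}$. So for some $m\in\{0,\dots,n\}$,

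$$P:=\Pr(B=m)\ge\frac{2^m\beta^{-n}}{n+1}.$$

Choose $N=\lceil n(\ln k)/P\rceil\le2n(\ln k)/P$ words independently and uniformly from $Y^n$. Since $k^n(1-P)^N<1$, there is an outcome $C$ such that every $u\in Y^n$ agrees with some $c\in C$ in exactly $m$ positions. Let

$$F=\{c+\mathbf 1_E:\ c\in C,\ E\subseteq X,\ |E|\le m\}.$$

An adversary presents $1,\dots,n$ and rejects every prediction. Let $u$ be the word of predictions, and take $c\in C$ agreeing with $u$ exactly on a set $E$ of size $m$. Then $c+\mathbf 1_E$ differs from $u$ everywhere, so all $n$ rejections are legal.

An MBQ learner finds a suitable $c$ with $\lceil\log_2N\rceil$ questions. On instance $x$ it predicts $c_x$ until that prediction is rejected, and $c_x+1$ afterwards. Its cost is at most $m+1+\log_2N$, which gives the stated bound. □

### A.3. Proof of Theorem 6

Let $N=2^a$, $Y=\{1,\dots,k\}$ and $X=\{1,\dots,k-1\}^N$. Let $F$ consist of the $N$ coordinate projections. The target can be identified with $a$ questions, so $\mathrm{opt}_{\rm MBQ}(\mathcal L_F)\le a$.

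Choose the target index $I$ and instances $x_1,\dots,x_T$ independently and uniformly. In the MB model, return a wrong prediction as the response with probability $1/2$. In all other cases respond with $k$, which is never the true label. By averaging, it suffices to bound the expected number of mistakes of each deterministic learner in this random environment.

For the analysis, introduce an observer who sees everything the learner sees and also performs *tests* before each trial. While some index $j$ has posterior probability at least $k^{-4}$, the observer learns whether $I=j$ for the least such $j$. Observation stops at a positive test or after trial $T$. Let $\tau$ be the number of trials observed. We bound, in nats, the information about $I$ that the observer receives.

*Tests.* A test with success probability $w\ge k^{-4}$ gives information $H(w)\le w\ln(e/w)\le w(1+4\ln k)$. The expected sum of these success probabilities is the probability of a positive test, which is at most $1$. So all tests together give expected information at most $1+4\ln k$.

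*Trials.* Before an observed trial, all posterior probabilities $w_j$ are below $k^{-4}$. The new instance is independent of $I$ and of the past. For $y<k$, let $v_y$ be the posterior probability that $y_t=y$ once $x_t$ is seen. Over the choice of $x_t$, each $v_y$ has mean $1/(k-1)$, and

$$\sum_{y<k}\operatorname{Var}v_y\le\sum_jw_j^2\le k^{-4}.$$

Hence $\mathbb E\max_yv_y\le p<1/2$.

Let $v$ be the posterior probability that the learner's prediction is right, so that $\mathbb Ev\le p$.

- In the MB$\rho$ model, the expected information from the feedback is $\mathbb EH(v)\le H(p)$. A mistake has probability at least $1-p$.
- In the MB model, predicting $k$ gives no information. Any other prediction gives information $H((1-v)/2)-(1-v)\ln2\le v\ln2$. A mistake has probability at least $(1-p)/2$.

Put $\gamma=H(p)$ in the first model and $\gamma=p\ln2$ in the second. After a positive test the posterior entropy of $I$ is zero. If no test is positive, this entropy is at most $\ln N$ and $\tau=T$. The event $\tau=T$ has probability at most $\mathbb E\tau/T$. The chain rule for entropy therefore gives

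$$\ln N\le1+4\ln k+\gamma\,\mathbb E\tau+\frac{\mathbb E\tau}{T}\ln N.$$

Thus $\mathbb E\tau\ge D/(\gamma+(\ln N)/T)$ for every learner. Multiplying by the lower bound on the mistake probability per trial and letting $T\to\infty$ proves both inequalities. □
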